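# Good Leverage Points in Spatial Functional Linear Regression: Consistency Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions show that robust estimators for spatial functional linear regression remain sensitive to good leverage points, that is, outlying curves whose responses follow the model. This paper determines how far that sensitivity can be reduced. The model holds at all $n$ sites, but $m$ of the curves are arbitrary. We assume that the errors and the other curves are Gaussian, that these regular curves occupy at least a fixed fraction of the sites, and that the slope lies in the span of $K\ge2$ leading eigenfunctions separated from the rest by a spectral gap. The weights are row-normalized symmetric weights with comparable row sums. We prove that the slope can be estimated uniformly consistently if and only if $n-m-r\to\infty$, where $r$ is the largest rank of a submatrix of the weight matrix with disjoint row and column sets. When $n-m-r$ is of order $n$ and the regular curves may have more than $K$ components, we find the minimax rate. Root-$n$ estimation is then possible exactly when $m=O(\sqrt n)$, and any fixed fraction of good leverage points forces an error of order at least $n^{-1/4}$. The upper bounds use an estimator based on exhaustive search.

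*Keywords*: cut-rank; functional principal component analysis; good leverage points; minimax rate; spatial autoregressive model.

## 1 Introduction

Regression of a scalar response on a curve goes back to Hastie and Mallows (1993), and its convergence rates for independent data are well understood (see, e.g., Hall and Horowitz, 2007). For areal data, dependence between neighboring responses is commonly described by a spatial lag. This gives the spatial scalar-on-function regression model
$$
Y=\beta_0\mathbf 1+\rho WY+\int_{\mathcal I}X(t)\beta(t)\,dt+\sigma\xi, \tag{1}
$$
where $Y\in\mathbb R^n$ collects the responses, $X=(X_1,\dots,X_n)^\top$ collects the curves, $W$ is a known weight matrix, and $\xi$ is the error vector.

Several robust procedures exist for (1). Huang et al. (2021) use $t$-distributed errors. Beyaztas, Mandal and Shang (2024), henceforth BMS, project the curves onto the robust functional principal components (RFPC) of Bali et al. (2011) and apply the M-estimator of Tho et al. (2023). Mutis et al. (2026) replace the second step by a redescending estimator and establish asymptotic normality for i.i.d. curves and a fixed number of components.

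An outlying predictor whose response follows the model is called a *good leverage point* (Rousseeuw and van Zomeren, 1990). Building on Kalogridis and Van Aelst (2019), BMS conclude from the influence function that only such points can substantially affect their RFPC slope estimator. In ordinary regression these points add information, so one might expect a better estimator to be unharmed by them. To our knowledge, no lower bound addresses this question.

We show that the harm is unavoidable, and we measure it. Let $m$ curves be arbitrary while (1) holds at every site. Let $r$ be the largest rank of a submatrix of $W$ with disjoint row and column sets, and put $n_*=\max(n-m-r,0)$. We work under the conditions of Appendix A. Briefly, errors and regular curves are Gaussian, the regular curves occupy at least a fixed fraction of the sites, $W$ comes from symmetric weights with comparable row sums, and $\beta$ lies in a well-separated leading eigenspace of dimension $K\ge2$. If the regular curves may have further components and $n_*\ge1$, the minimax squared error $R$ for $\beta$ satisfies
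$$
\frac1{n_*}+\frac mn\sqrt{\frac Dn}\ \lesssim\ R\ \lesssim\ \frac1{n_*}+\frac mn\sqrt{\frac Dn+\frac1{n_*}}. \tag{2}
$$
Here $D=o(n)$ is an explicit dimension determined by $m$, $n$ and the eigenvalue decay. If $n_*=0$, then $R\ge1/8$. Consistency therefore holds exactly when $n_*\to\infty$, and the bounds match when $n_*$ is of order $n$.

The two terms of the lower bound have different causes:

1. Through the spatial lag, good leverage points can cancel the information in up to $r$ regular observations. This happens even if the regular curves have rank $K$ and known covariance. It does not happen if $\rho$ is known.
2. Good leverage points can conceal a tilt of the leading eigenfunctions, which must then be learned from the responses. I.i.d. contamination suffices for this effect.

The second effect prevents uniform consistency of any estimator confined to $K$ components computed from the curves, including the $K$-component RFPC estimator. Thus (2) shows both that this estimator can be improved and where improvement must stop.

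The closest antecedents of the first effect are Lee (2004) and Martellosio (2022). They study designs in which the mean of the spatial lag is collinear with the regressors, so that first moments fail to identify the parameters. We determine how many altered rows can make a random design so nearly collinear that the full likelihood fails too. The rank of an off-diagonal block is known in graph theory as cut-rank (Oum and Seymour, 2006). That apparently helpful changes can hurt is known for community detection (Moitra et al., 2016). Our contamination model is a regression analogue of the monotone adversary of Larsen et al. (2026), for which the cost in binary classification is at most a logarithmic factor.

Section 2 introduces the model and notation, and Section 3 constructs the estimator. Section 4 applies the results to common weight matrices, and Section 5 concludes. The Appendix contains the conditions, theorems and proofs.

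## 2 Model and notations

Let $\mathcal H=L^2(\mathcal I)$. For a set $T$ of sites, $X_T:\mathcal H\to\mathbb R^T$ maps $b$ to $(\langle X_i,b\rangle)_{i\in T}$, so the integral in (1) is $X\beta$. We write $W_{TO}$ for the block of $W$ with rows in $T$ and columns in $O$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a covariance operator $\Gamma$, put $|b|_\Gamma^2=\langle\Gamma b,b\rangle$.

Fix an integer $K\ge2$, a number $L\ge2$, and a summable sequence $1/2\ge\mu_1\ge\mu_2\ge\dots\ge0$. Let $\mathcal C$ be the class of covariance operators whose ordered eigenvalues satisfy
$$
1\le\lambda_K\le\lambda_1\le L,\qquad \lambda_{K+j}\le\mu_j\quad(j\ge1).
$$
At an unknown set $T_0$ of $n_0=n-m\ge1$ sites, the curves are i.i.d. $N(0,C)$ with $C\in\mathcal C$. We call these curves *regular*. The others may have any size and may depend on the regular curves, as in finite-sample breakdown analysis. All curves are independent of $\xi$.

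The slope lies in the span of the first $K$ eigenfunctions of $C$, which is condition $C_2$ of BMS. Their finite-rank condition $C_1$ corresponds to $\mu_1=0$.

Fix $\delta\in(0,1/5]$. The minimax squared error is
$$
R=\inf\Big\{x>0:\ \text{some estimator satisfies }\sup\mathbb P\big(\|\widehat\beta-\beta\|^2>x\big)\le\delta\Big\},
$$
where $W$ and $m$ are given and the supremum is over all laws allowed by Appendix A. Constants in $\lesssim$ and $\asymp$ depend only on $\delta$, $K$, $L$, $(\mu_j)$ and the constants $\kappa,\bar\rho,\alpha$ of that appendix. The results involve
$$
r=\max_T\operatorname{rank}W_{TT^c}\le\frac n2,\qquad n_*=\max(n-m-r,0),\qquad D=\max\{d\ge1: nd\le m^2\mu_d^2\},
$$
with $D=1$ if the last set is empty.

To illustrate the cancellation, suppose that the sites form pairs, with each site having its partner as its only neighbor. Then $r=n/2$. In each pair, let one curve be regular with scores $(x_1,x_2)$, and give its partner the scores $(-x_2/t,\,-tx_1)$. With $\beta_0=0$, the parameter values
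$$
\rho=0,\ \ \beta=(\tfrac12,0)\qquad\text{and}\qquad\rho=t,\ \ \beta=(\tfrac12,\tfrac12)
$$
both give the pair the mean response $(x_1/2,\,-x_2/(2t))$. The two covariance matrices also agree as $t\to0$. Hence the slopes cannot be distinguished, although half of the curves are regular and every response follows the model.

## 3 Estimation

The estimator has three steps. It first lists a bounded number of sets of sites whose curves look regular, then estimates $\rho$ on each set, and finally fits the slope in a pooled basis. Put $\varepsilon=\max(m/n,n^{-1/2})$ and $N=n\varepsilon^2\ge1$.

### 3.1 Screening the curves

For $|T|=n_0$, let $\bar X_T$ be $X_T$ followed by centering over $T$. Let $Q_T$ project $\mathbb R^T$ onto the orthogonal complement of $\mathbf 1$ and the columns of $W_{TT^c}$. Define
$$
F_T^2=\sum_{i\in T}\sum_{j=1}^nw_{ij}^2,\qquad H_T=(I+X_TX_T^*)^{-1},\qquad h_T=\frac{\operatorname{tr}H_T}{n_0},
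$$
$$
G(\varrho)=W(I-\varrho W)^{-1},\qquad M_{T,\varrho}=Q_T(I-\varrho W_{TT}).
$$
Let $A$ be the constant from Lemma C.1. Call a pair $(T,\Gamma)$ with $\Gamma\in\mathcal C$ *admissible* if the following hold for all $b\in\mathcal H$ and $|\varrho|\le\bar\rho$:

- **(S1)** $\|X_T\|_F^2\le An_0$ and $\|W_{TT}X_T\|_F\le AF_T$.
- **(S2)** $\big|\,\|\bar X_Tb\|-\sqrt{n_0}\,|b|_\Gamma\big|\le A\|b\|$.
- **(S3)** $\big|n_0^{-1}\sum_{i\in T}e^{-\langle X_i,b\rangle^2/2}-(1+|b|_\Gamma^2)^{-1/2}\big|\le AN^{1/4}n^{-1/2}$ whenever $\|b\|\le N^{1/4}$.
- **(S4)** $|\operatorname{tr}\{(H_T-h_TI)G(\varrho)_{TT}\}|\le AF_T$.
- **(S5)** $\sqrt{n_*}\,|b|_\Gamma\le A(\|M_{T,\varrho}X_Tb\|+\|b\|)$.

Requirement (S5) says that enough variation in the curves lies beyond the reach of the sites outside $T$.

Using the curves only, choose a maximal list $(T_1,\Gamma_1),\dots,(T_J,\Gamma_J)$ of admissible pairs in which any two sets share fewer than $n_0^2/(2n)$ sites. Short lists of this kind are a standard device when outliers may form a majority (Charikar et al., 2017). Restricting $\Gamma$ to a countable dense subset makes the choice measurable and affects only $A$. If the list is empty, set $\widehat\beta=0$.

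### 3.2 Estimate of the spatial parameter

For each listed set $T$, define the quadratic form
$$
q_T(x)=\min_{b_0\in\mathbb R,\ b\in\mathcal H}\big\{\|x-b_0\mathbf 1-X_Tb\|^2+\|b\|^2\big\}.
$$
Let $(\widehat s,\widehat t)$ maximize
$$
\ell_T(s,t)=h_T\sum_{i\in T}[\log(sI-tW)]_{ii}-\tfrac12q_T\big(sY_T-t(WY)_T\big)
$$
over $1/2\le s\le2$ and $|t|\le\bar\rho s$, and put $\widehat\rho_T=\widehat t/\widehat s$. The parametrization $(s,t)=(1/\sigma,\rho/\sigma)$ makes the criterion concave, as in Olsen (1978). The factor $h_T$ recenters the profile score, in the spirit of Martellosio and Hillier (2020).

### 3.3 Basis and slope estimate

For $n_*\ge1$, put
$$
D_*=D+\frac n{n_*},\qquad\theta=\min\Big\{\frac12,\ 2\sqrt{D_*/N}\Big\}.
$$
Let $V$ be spanned by the eigenfunctions of $J^{-1}\sum_l\Gamma_l$ with eigenvalues greater than $\theta$. Let $U_l$ be the centered version of $(Y-\widehat\rho_{T_l}WY)_{T_l}$. The estimate is
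$$
\widehat\beta=\arg\min_{b\in V}\sum_{l=1}^J\|U_l-\bar X_{T_l}b\|^2.
$$
Although $\beta$ has only $K$ nonzero coefficients in the true basis, $V$ may have many more dimensions. They allow the responses to correct a concealed tilt.

## 4 Application to common weight matrices

By Corollary C.1, consistency is lost at the contamination fraction $1-r/n$. Row normalization does not change $r$, so it can be computed from the raw weights.

*Inverse distance.* These are the weights in the data analysis of BMS. If the sites have a joint density in the plane or on the sphere, then $r=\lfloor n/2\rfloor$ almost surely. Indeed, the determinant of an off-diagonal block of this size is real-analytic on the connected set of configurations without coincident or antipodal sites. It is nonzero when the row and column sites form very close pairs, and hence almost everywhere. The upper bounds additionally require comparable row sums.

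*Rook contiguity.* On a rectangular grid with an even number of columns, the block linking odd to even columns is triangular with positive diagonal. Thus $r=n/2$.

*Group interactions.* For groups of size $g\ge2$ with equal weights within groups, each group contributes rank at most one to a cut, and exactly one if it is split. Thus $r=n/g$, and the critical fraction is $1-1/g$.

*Generic weights on a graph.* Here $r$ is the size of a largest matching. A nonzero off-diagonal minor yields a matching, and a matching yields a minor that is a nonzero polynomial in the weights.

Table 1 gives the rates below the critical fraction. Without contamination, $R\asymp n^{-1}$ for every eigenvalue bound shown.

**Table 1.** Minimax squared error when $m\asymp n$ and $n_*\asymp n$.

| Bound on the remaining eigenvalues | Order of $R$ |
|---|---|
| $\mu_1=0$, with $n-2m\ge K$ | $n^{-1}$ |
| $\mu_1=0$, with $2m\ge n$ | $n^{-1/2}$ |
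| $\mu_1>0$, finitely many $\mu_j$ nonzero | $n^{-1/2}$ |
| $\mu_j\asymp e^{-aj}$, $a>0$ | $(\log n/n)^{1/2}$ |
| $\mu_j\asymp j^{-a}$, $a>1$ | $n^{-a/(2a+1)}$ |

If every site has a bounded number of neighbors, then $F_T^2\gtrsim n$. Lemmas C.1 and C.2 then give a root-$n$ estimator of $\rho$, even when $n_*=0$ and the slope cannot be estimated consistently.

## 5 Conclusion

Under the stated conditions, sensitivity to good leverage points is a property of model (1) that no estimator can remove. The largest cut-rank of $W$ determines when consistency is possible, and the eigenvalue decay determines the rate away from that threshold. Three questions remain open:

1. When $\mu_1>0$ and $n_*=o(n/D)$, the bounds in (2) can differ. Theorem B.1(d) shows that the upper bound is attained for one family of weights, but we do not determine the rate for every $W$ in this range.
2. The estimator uses $m$ and $(\mu_j)$ and searches over sets of sites. An adaptive version that runs in polynomial time would be useful.
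3. The upper bounds assume Gaussian errors and regular curves. Elliptical curves, as considered by BMS, are not covered.

## Appendix A: Conditions

- **A1.** $w_{ij}=a_{ij}/d_i$, where $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, $d_i=\sum_ja_{ij}>0$, and $\max_id_i\le\kappa\min_id_i$.
- **A2.** $\beta_0\in\mathbb R$, $\sigma\in[1/2,2]$, and $|\rho|\le\bar\rho$ for a fixed $\bar\rho\in(0,1)$. The vector $\xi\sim N(0,I_n)$ is independent of all curves.
- **A3.** For some nonrandom set $T_0$ of $n-m$ sites and some $C\in\mathcal C$, the curves in $T_0$ are i.i.d. $N(0,C)$. The conditional law of the other curves is arbitrary.
- **A4.** $\|\beta\|\le1$, and $\beta$ lies in the span of the first $K$ eigenfunctions $\phi_1,\dots,\phi_K$ of $C$.
- **A5.** $n-m\ge\alpha n$ for a fixed $\alpha\in(0,1]$.

Condition A5 and the bound $\kappa$ are used only for the upper bounds. Under A1, $W$ is diagonally similar to the symmetric matrix $(a_{ij}/\sqrt{d_id_j})$, whose spectrum lies in $[-1,1]$. The similarity has condition number at most $\sqrt\kappa$. Consequently,
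$$
\|W^k\|\le\sqrt\kappa,\qquad\|(I-\varrho W_{TT})^{-1}\|\le\frac{\sqrt\kappa}{1-\bar\rho} \tag{3}
$$
for all $k\ge0$, all $T$, and all $|\varrho|\le\bar\rho$.

## Appendix B: Lower bounds

Throughout this appendix, $\beta_0=0$, $\sigma=1$, and $e_1,e_2,\dots$ are orthonormal in $\mathcal H$. If two laws in the model, with slopes $\beta$ and $\beta'$, have Kullback–Leibler divergence at most $1/2$, then
$$
R\ge\|\beta-\beta'\|^2/4. \tag{4}
$$
Indeed, by Pinsker's inequality every test between them has an error probability of at least $1/4>\delta$.

**Lemma B.1.** *Let the curves at a set $T$ have any joint law with finite second moments. Let $\beta,\beta'$ be linearly independent, and let $\Pi$ project onto the column space of $W_{TT^c}$. For each small $t>0$, the remaining curves can be chosen in $\operatorname{span}(\beta,\beta')$, as functions of those in $T$, with the following property. The laws $\mathbb P$ and $\mathbb P'$ of the data under spatial parameter and slope $(0,\beta)$ and $(t,\beta')$ satisfy*
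$$
\lim_{t\to0}\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\,\mathbb E\|(I-\Pi)X_T(\beta'-\beta)\|^2.
$$

*Proof of Lemma B.1.* Put $O=T^c$ and $\Delta=\beta'-\beta$. Define $y\in\mathbb R^n$ by
$$
y_T=X_T\beta,\qquad y_O=-t^{-1}W_{TO}^+X_T\Delta,
$$
where $^+$ denotes the Moore–Penrose inverse. Then $tW_{TO}y_O=-\Pi X_T\Delta$. For $j\in O$, choose $X_j\in\operatorname{span}(\beta,\beta')$ with
$$
\langle X_j,\beta\rangle=y_j,\qquad\langle X_j,\beta'\rangle=y_j-t(Wy)_j.
$$
The curves have the same law under $\mathbb P$ and $\mathbb P'$. Condition on them and apply the bijection $Y\mapsto(I-tW)Y-X\beta'$. Under $\mathbb P'$ the image is $N(0,I)$. Under $\mathbb P$ it is normal with covariance $(I-tW)(I-tW)^\top$. Its mean is zero on $O$ and equals
$$
-(I-\Pi)X_T\Delta-tW_{TT}X_T\beta
$$
on $T$. The formula for the divergence between normal laws gives the limit. ∎

**Theorem B.1.** *Under A1–A4, the following hold.*

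*(a) $R\ge1/\{8(1+n_*)\}$, even if $C$ is known and has rank $K$.*

*(b) If $\mu_1>0$, then $R\gtrsim(m/n)\sqrt{D/n}$.*

*(c) If $2m\ge n$, then $R\ge1/(2\sqrt n)$.*

*(d) If $W$ is the row-normalized adjacency matrix of $n/3$ disjoint three-site paths and $1\le n_*\le n/6$, then $R\ge1/(5\sqrt{n_*})$.*

*Proof of Theorem B.1.* (a) Put $k=\min(m,r,n-m)$. There is a nonsingular $k\times k$ submatrix of $W$ with disjoint row and column sets. Choose $T_0$ of size $n-m$ containing its rows and avoiding its columns. For this set, $I-\Pi$ has rank at most $n-m-k$. This is at most $2n_*$, because $2r\le n$.

Let $C$ be the projection onto $\operatorname{span}(e_1,\dots,e_K)$. Take $\beta=e_1/2$ and $\beta'=\beta+se_2$ with $s^2=1/\{2(1+n_*)\}$. The limit in Lemma B.1 is at most $s^2n_*<1/2$. Apply (4) with $t$ sufficiently small.

(b) If the set defining $D$ is empty, then $m<\sqrt n/\mu_1$ and the claim follows from (a). Otherwise put
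$$
\lambda=\sqrt{nD}/m\le\mu_D,\qquad\eta=m/(20n).
$$
Let $C_0$ have eigenvalue $2$ on $e_1,\dots,e_K$, eigenvalue $\lambda$ on $e_{K+1},\dots,e_{K+D}$, and zero elsewhere. For each of the $2^D$ vectors $u=D^{-1/2}\sum_{j\le D}\pm e_{K+j}$, define
$$
g_u=C_0^{1/2}(e_1+u)/\sqrt2=e_1+\sqrt{\lambda/2}\,u,\qquad C_u=C_0-\eta\,g_u\otimes g_u.
$$
Since $(1-\eta)C_0\preceq C_u\preceq C_0$, we have $C_u\in\mathcal C$. On the invariant plane $\operatorname{span}(e_1,u)$, the leading eigenvector of $C_u$ is $e_1-su$, where $s=\tan\omega$ and
$$
\tan2\omega=\frac{\eta\sqrt{2\lambda}}{2-\eta-\lambda+\eta\lambda/2}.
$$
The denominator lies in $[1,2]$, so $\eta\sqrt\lambda/5\le s\le\eta\sqrt{\lambda/2}$. The slope $\beta_u=(e_1-su)/2$ satisfies A4 for $C_u$.

Consider the experiment in which all curves are i.i.d. $N(0,C_0)$, $\rho=0$, and the slope is $\beta_u$. In whitened coordinates, $C_u$ differs from $C_0$ by lowering one variance from $1$ to $1-\eta$. The density ratio is therefore at most $(1-\eta)^{-1/2}$. Hence $N(0,C_0)$ is a mixture of $N(0,C_u)$ and another law, the latter with weight at most $\eta$. Mark the sites drawn from that other law. More than $m$ sites are marked with probability at most $1/20$, by Markov's inequality. Conditionally on any marked set of size at most $m$, the data satisfy A3 and A4.

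Now draw $u$ uniformly. Changing one sign gives divergence
$$
\frac{n\lambda s^2}{2D}\le\frac{n\eta^2\lambda^2}{4D}=\frac1{1600}.
$$
By Pinsker's inequality, as in Assouad's method, any estimator gets each sign wrong with probability at least $0.49$. It therefore gets at least a quarter of the signs wrong with probability at least $(0.49-0.25)/0.75=0.32$. Reading the signs from the coefficients of $\widehat\beta$, this event implies $\|\widehat\beta-\beta_u\|^2\ge s^2/16$. Since $0.32-0.05>\delta$, we conclude that
$$
R\ge s^2/16\gtrsim\eta^2\lambda\asymp(m/n)\sqrt{D/n}.
$$

(c) Put $\beta_\pm=\cos\omega\,e_1\pm\sin\omega\,e_{K+1}$, and let $C_\pm$ project onto $\operatorname{span}(\beta_\pm,e_2,\dots,e_K)$. Take disjoint sets $T_\pm$ of size $n-m$ carrying i.i.d. $N(0,C_\pm)$ curves, and put the zero curve elsewhere. This design is allowed with either slope. Each curve in $T_+\cup T_-$ satisfies
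$$
\mathbb E\langle X_i,\beta_+-\beta_-\rangle^2=4\sin^4\omega.
$$
With $\rho=0$, the divergence is at most $2n\sin^4\omega$. Take $\sin^2\omega=1/(2\sqrt n)$ in (4).

(d) Here $r=n/3$ and $n-m=n/3+n_*$. Keep $\beta_\pm$ and $C_\pm$ as in (c), with $\omega$ to be chosen. Let $T_+$ consist of all left ends and $n_*$ middle sites. Let $T_-$ consist of all right ends and $n_*$ other middle sites. Give $T_\pm$ i.i.d. $N(0,C_\pm)$ curves, coupled so that each right-end curve is the image of the corresponding left-end curve under the reflection $e_1\mapsto-e_1$. This reflection carries $N(0,C_+)$ to $N(0,C_-)$.

Put $T=T_+\cup T_-$. The vector $X_T(\beta_+-\beta_-)$ has equal entries at the two ends of each path. Hence $I-\Pi$ annihilates it on every path whose middle site is outside $T$. Only $6n_*$ sites remain, so the limit in Lemma B.1 is at most $12n_*\sin^4\omega$. Take $\sin^2\omega=1/(5\sqrt{n_*})$ in (4). ∎

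**Corollary B.1.** *Assume A1–A4, $\mu_1>0$ and $m\asymp n$. Let $\widehat\beta$ lie in a $K$-dimensional subspace computed from the curves alone. Then $\|\widehat\beta-\beta\|\gtrsim m/n$ with worst-case probability at least $1/(K+1)-o(1)$.*

*Proof of Corollary B.1.* Use the construction in (b) with one additional direction $f=e_{K+1}$ and $\lambda=\mu_1$, so that $s\asymp m/n$. The $K+1$ slopes $\beta_f,\beta_{-f},e_2,\dots,e_K$ are compatible with the same law of the curves. The matrix with these columns has smallest singular value of order $s$. Every $K$-dimensional subspace is orthogonal to a unit vector in their span, and so has distance $\gtrsim s$ from one of them. Some slope is therefore missed by this distance with probability at least $1/(K+1)$. The probability of more than $m$ marked sites tends to zero by Chebyshev's inequality. ∎

## Appendix C: Consistency and upper bounds

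We assume A1–A5. The notation $O_P$ is uniform over the model.

**Lemma C.1.** *For a sufficiently large constant $A$, the pair $(T_0,C)$ is admissible with probability at least $1-\delta/2$.*

*Proof of Lemma C.1.* Write $T=T_0$. It suffices to show that each requirement holds with a random constant that is $O_P(1)$. For (S1), use $\mathbb E\|BX_T\|_F^2=\|B\|_F^2\operatorname{tr}C$ with $B=I$ and $B=W_{TT}$.

For (S3), the function $1-e^{-x^2/2}$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected supremum of the left side by $4N^{1/4}(\operatorname{tr}C/n_0)^{1/2}$.

For (S2) and (S5) we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For a $k\times p$ standard Gaussian matrix $Z$ and a bounded set $S\subset\mathbb R^p$, it states that
$$
\mathbb E\sup_{x\in S}\big|\,\|Zx\|-\sqrt k\|x\|\,\big|\le c\,\mathbb E\sup_{x\in S}|\langle g,x\rangle|,\qquad g\sim N(0,I_p),
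$$
with an absolute constant $c$. Apply it to the image of the unit ball under $C^{1/2}$, passing to $\mathcal H$ by finite-rank approximation. For any fixed orthogonal projection $\Pi$ of rank $k$, this gives
$$
\mathbb E\sup_{\|b\|\le1}\big|\,\|\Pi X_Tb\|-\sqrt k\,|b|_C\big|\le c\sqrt{\operatorname{tr}C}. \tag{5}
$$
The centering projection gives (S2).

Let $k=\operatorname{rank}Q_T\ge n_*-1$. Let $\Pi_\varrho$ and $\Pi'$ project onto the row spaces of $M_{T,\varrho}$ and $Q_TW_{TT}$, whose dimensions are $k$ and at most $k$. With $c_0=(1-\bar\rho)/\sqrt\kappa$, (3) gives
$$
\|M_{T,\varrho}x\|\ge c_0\|\Pi_{\varrho'}x\|-\sqrt\kappa\,|\varrho-\varrho'|\,\|\Pi'x\|.
$$
Apply (5) to $\Pi'$ and to $\Pi_{\varrho'}$ for $\varrho'$ in a grid of mesh $c_0/(2\sqrt\kappa)$. Uniformly in $\varrho$ and $b$,
$$
\|M_{T,\varrho}X_Tb\|\ge\tfrac12c_0\sqrt k\,|b|_C-O_P(1)\|b\|.
$$
Since $\sqrt{n_*}\le\sqrt k+1$, (S5) follows.

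For (S4), the entries of $H_T-h_TI$ are bounded by one, and its law is invariant under conjugation by signed permutations. Sign changes show that the entries above the diagonal are orthogonal in $L^2(\mathbb P)$. The diagonal entries are exchangeable and sum to zero, so each covariance equals $-1/(n_0-1)$ times their common variance. For fixed $B$, the diagonal and off-diagonal parts of $\operatorname{tr}\{(H_T-h_TI)B\}$ thus each have second moment at most $2\|B\|_F^2$. Finally, $G(\varrho)=\sum_{k\ge0}\varrho^kW^{k+1}$ and $\|(W^{k+1})_{TT}\|_F\le\sqrt\kappa F_T$. Summing with weights $\bar\rho^k$ bounds the expected supremum over $\varrho$ by a constant times $F_T$. ∎

**Lemma C.2.** *Condition on the curves, and let $(T,\Gamma)$ be any admissible pair, with $T$ possibly containing outlying curves. Put $z=(WY)_T$ and let $\bar z$ be its centered version. Then $|\widehat\rho_T-\rho|F_T=O_P(1)$. If $n_*\ge1$, then also*
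$$
|\widehat\rho_T-\rho|\,\|\bar z\|=O_P\big(\sqrt{n/n_*}\big).
$$
*Both bounds are uniform over the curves and the pair.*

*Proof of Lemma C.2.* Drop the subscript $T$ from $F,H,h,q,\ell,Q,M$ and $\widehat\rho$, and write $G=G(\rho)$. Put $y=X_T\beta+\sigma\xi_T$, so that $Y_T=\rho z+\beta_0\mathbf 1+y$. Minimizing over $b$ and then $b_0$ gives $q(x)=x^\top\widetilde Hx$, where
$$
\widetilde H=H-\frac{H\mathbf 1\mathbf 1^\top H}{\mathbf 1^\top H\mathbf 1}.
$$
Thus $0\preceq\widetilde H\preceq I$, $\widetilde H\mathbf 1=0$, and $H-\widetilde H$ has rank one and norm at most one. Also $q(X_T\beta)\le\|\beta\|^2\le1$. Jensen's inequality and (S1) give $h\ge1/(1+A)$.

*Curvature.* By the diagonal similarity in Appendix A, $\sum_{i\in T}f(W)_{ii}=\int f\,d\nu$ for a positive measure $\nu$ on $[-1,1]$. Its mass is $n_0$, its first moment is zero, and its second moment is $\sum_{i\in T}\sum_jw_{ij}w_{ji}\ge F^2/\kappa$. The second derivative of the first term of $\ell$ in direction $(u,v)$ is therefore
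$$
-h\int\frac{(u-vx)^2}{(s-tx)^2}\,d\nu(x)\le-\frac h{16}\big(n_0u^2+F^2v^2/\kappa\big).
$$
Put $u=\widehat s-1/\sigma$, $v=\widehat t-\rho/\sigma$, and $\gamma=v-\rho u=\widehat s(\widehat\rho-\rho)$. Modulo constant vectors, $uY_T-vz=uy-\gamma z$. Expanding the inequality $\ell(\widehat s,\widehat t)\ge\ell(1/\sigma,\rho/\sigma)$ around the true value gives
$$
nu^2+F^2v^2+q(uy-\gamma z)\lesssim|uS_1|+|\gamma S_2|, \tag{6}
$$
where
$$
S_1=\sigma^2hn_0-q(y),\qquad S_2=z^\top\widetilde Hy-\sigma^2h\operatorname{tr}G_{TT}.
$$

*Scores.* A Gaussian quadratic form $\xi^\top B\xi$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. Since $|\operatorname{tr}\widetilde H-hn_0|\le1$ and $q(X_T\beta)\le1$, we obtain $S_1=O_P(\sqrt n)$ and $q(y)=O_P(n)$.

Write $z=z_0+\sigma(G\xi)_T$, where $z_0$ is nonrandom given the curves, and put $\Lambda^2=F^2+q(z)$. By (3), the rows of $G$ indexed by $T$ have Hilbert–Schmidt norm $\lesssim F$. Hence $q(z_0)^{1/2}\le q(z)^{1/2}+O_P(F)$. Now
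$$
z^\top\widetilde Hy=z^\top\widetilde HX_T\beta+\sigma z_0^\top\widetilde H\xi_T+\sigma^2(G\xi)_T^\top\widetilde H\xi_T.
$$
The first term is at most $q(z)^{1/2}$ in absolute value, and the second is $O_P(q(z_0)^{1/2})$. The third equals $\sigma^2\operatorname{tr}(\widetilde HG_{TT})+O_P(F)$. By (S4) and the bound on $H-\widetilde H$, this is $\sigma^2h\operatorname{tr}G_{TT}+O_P(F)$. Thus $|S_2|\le O_P(1)\Lambda$.

We have $F^2\le n$, $\gamma^2\le2u^2+2v^2$, and $\gamma^2q(z)\le2q(uy-\gamma z)+2u^2q(y)$. Therefore (6) yields
$$
nu^2+\gamma^2\Lambda^2\le O_P(1)\big(\sqrt n\,|u|+|\gamma|\Lambda\big).
$$
Since $\widehat s\ge1/2$, it follows that
$$
(\widehat\rho-\rho)^2\{F^2+q(z)\}=O_P(1), \tag{7}
$$
which proves the first claim.

*Separating the lag from the curves.* By (7) and the definition of $q$,
$$
(\widehat\rho-\rho)z=b_0\mathbf 1+X_Tb+x,\qquad\|b\|+\|x\|=O_P(1). \tag{8}
$$
With $O=T^c$, the identity $z=W_{TO}Y_O+W_{TT}Y_T$ gives
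$$
(I-\rho W_{TT})z=W_{TO}Y_O+\beta_0W_{TT}\mathbf 1+W_{TT}y.
$$
The projection $Q$ annihilates $\mathbf 1$, the columns of $W_{TO}$, and $W_{TT}\mathbf 1=\mathbf 1-W_{TO}\mathbf 1$. Hence $M_\rho\mathbf 1=0$ and $M_\rho z=QW_{TT}y$. The latter has norm $O_P(F)$ by (S1).

Applying $M_\rho$ to (8) and using (7) now gives $\|M_\rho X_Tb\|=O_P(1)$. By (S5), $|b|_\Gamma=O_P(n_*^{-1/2})$. By (S2), $\|\bar X_Tb\|=O_P(\sqrt{n/n_*})$. Centering (8) completes the proof. ∎

**Theorem C.1.** *Under A1–A5 and for sufficiently large $n$, each of the following bounds holds with probability at least $1-\delta$.*

*(a) If $n_*\ge1$, the estimator of Section 3 satisfies*
$$
\|\widehat\beta-\beta\|^2\lesssim\frac1{n_*}+\frac mn\sqrt{\frac Dn+\frac1{n_*}}.
$$

*(b) If $\mu_1=0$ and $n-2m\ge K$, a variant satisfies $\|\widehat\beta-\beta\|^2\lesssim1/n_*$.*

*(c) If $\rho$ is known, a variant satisfies $\|\widehat\beta-\beta\|^2\lesssim1/n+(m/n)\sqrt{D/n}$, whatever the value of $n_*$.*

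*Proof of Theorem C.1.* Condition on curves for which $(T_0,C)$ is admissible. We first prove (a).

*The list is short.* The Cauchy–Schwarz inequality gives
$$
\frac{(Jn_0)^2}n\le\sum_{l,l'}|T_l\cap T_{l'}|\le Jn_0+\frac{J^2n_0^2}{2n},
$$
so $J\le2/\alpha$. If $m\le n/4$, any two sets of size $n_0$ share at least $n/2$ sites, and then $J=1$.

*One listed covariance is comparable to $C$.* By maximality, some listed pair $(T,\Gamma)$ has $|T\cap T_0|\ge n_0^2/(2n)$. Averages of a $[0,1]$-valued function over $T$ and $T_0$ then differ by at most $\min(m/n_0,1-\alpha/2)$.

Take $b$ with $|b|_\Gamma^2+N^{-1/2}\|b\|^2=\alpha/4$. Put $x=(1+|b|_\Gamma^2)^{-1/2}$ and $x'=(1+|b|_C^2)^{-1/2}$. Since $N^{1/4}n^{-1/2}\le\min(\varepsilon,n^{-1/4})$, (S3) gives $|x-x'|\lesssim\varepsilon$ and, for large $n$, $|x-x'|\le1-\alpha/4$. As $x\ge1-\alpha/8$, we have $x'\ge\alpha/8$. The map $x\mapsto x^{-2}$ is Lipschitz on $[\alpha/8,1]$. By homogeneity and $N^{-1/2}\le2\theta$,
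$$
|\langle(C-\Gamma)b,b\rangle|\lesssim\varepsilon\big(|b|_\Gamma^2+\theta\|b\|^2\big)\qquad\text{for all }b\in\mathcal H. \tag{9}
$$

*The space $V$ approximates the slope.* The definition of $D$ gives $\mu_{D+1}\le\theta$. Each $\Gamma_l$ is thus bounded above by $\theta I$ plus an operator of rank at most $K+D$, so $\dim V\le J(K+D)$. Let $P$ project onto $V^\perp$. Then $|Pb|_{\Gamma_l}^2\le J\theta\|Pb\|^2$ for every $l$. We claim that
$$
\|P\beta\|\lesssim\varepsilon\sqrt\theta. \tag{10}
$$
If $m>n/4$, then A4, $\lambda_K\ge1$ and (9) give
$$
\|P\beta\|^2=\langle\beta,P\beta\rangle\le|P\beta|_C\lesssim\sqrt\theta\,\|P\beta\|,
$$
which proves (10). If $m\le n/4$, then $P$ is a spectral projection of $\Gamma$. By (9), $C-\Gamma=(\Gamma+\theta I)^{1/2}B(\Gamma+\theta I)^{1/2}$ with $\|B\|\lesssim\varepsilon$. Hence $\|P(C-\Gamma)\|\lesssim\varepsilon\sqrt\theta$. For $k\le K$,
$$
\lambda_kP\phi_k=\Gamma P\phi_k+P(C-\Gamma)\phi_k.
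$$
Since $\lambda_k\ge1$ and $\|\Gamma P\|\le1/2$, we obtain $\|P\phi_k\|\lesssim\varepsilon\sqrt\theta$, and (10) follows again.

*Least squares.* Stack the operators $\bar X_{T_l}$ into $Z$ and the vectors $U_l$ into $U$. Because $n\theta\ge\sqrt n/2$, (S2) gives, for large $n$,
$$
\|Zb\|^2\gtrsim n\theta\|b\|^2\quad(b\in V),\qquad\|Zb\|^2\lesssim n\theta\|b\|^2\quad(b\in V^\perp).
$$
By Lemma C.2, $U=Z\beta+\sigma\zeta+v$ with $\|v\|^2=O_P(n/n_*)$. Here $\zeta$ is centered Gaussian with covariance at most $JI$. If $\Pi$ projects onto $ZV$, then
$$
Z\{\widehat\beta-(I-P)\beta\}=\Pi(ZP\beta+\sigma\zeta+v),\qquad\mathbb E\|\Pi\zeta\|^2\le J\dim V\lesssim D.
$$
With conditional probability at least $1-\delta/2$, it follows that
$$
\|\widehat\beta-\beta\|^2\lesssim\|P\beta\|^2+\frac{D_*}{n\theta}\lesssim\varepsilon^2\theta+\frac{D_*}{n\theta}\lesssim\varepsilon\sqrt{\frac{D_*}n}+\frac{D_*}n. \tag{11}
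$$
If $m\ge\sqrt n$, then $\varepsilon=m/n$, and $D\le N$ gives $D/n\le\varepsilon\sqrt{D/n}$. If $m<\sqrt n$, then $D=1$ and the right side of (11) is $\lesssim1/n_*$. This proves (a).

For (b), any $K$-dimensional subspace containing $n_0$ curves contains at least $n-2m\ge K$ regular curves. Almost surely it equals the range of $C$, which is therefore known. Allow only operators $\Gamma$ with this range, and take $\theta=1/2$. Then $V$ is this range and $P\beta=0$. The first inequality in (11) gives the claim.

For (c), replace $\widehat\rho_{T_l}$ by $\rho$ and $D_*$ by $D$. Then $v=0$, and the same proof applies. ∎

**Corollary C.1.** *Under A1–A5, the following hold.*

*(a) $R\to0$ if and only if $n-m-r\to\infty$.*

*(b) If $\mu_1>0$ and $n_*\gtrsim n/D$, then $R\asymp1/n_*+(m/n)\sqrt{D/n}$.*

*(c) If $\mu_1=0$, then $R\asymp1/n_*$ when $n-2m\ge K$, and $R\asymp n^{-1/2}$ when $2m\ge n$ and $n_*\gtrsim n$.*

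*Proof of Corollary C.1.* Combine Theorems B.1 and C.1. Bounded values of $n$ are covered by the estimator $\widehat\beta=0$. For (a), note that $D=1$ or $D\le n\mu_D^2$, so $D/n\to0$ because $\mu_j\to0$. ∎

## References

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Annals of Statistics* 39, 2852–2882.

Beyaztas, U., Mandal, A. and Shang, H. L. (2024). Enhancing spatial functional linear regression with robust dimension reduction methods. arXiv:2410.19140.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proceedings of STOC*, 47–60.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* 35, 70–91.

Hastie, T. and Mallows, C. (1993). Discussion of "A statistical view of some chemometrics regression tools". *Technometrics* 35, 140–143.

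Huang, T., Saporta, G., Wang, H. and Wang, S. (2021). A robust spatial autoregressive scalar-on-function regression with t-distribution. *Advances in Data Analysis and Classification* 15, 57–81.

Kalogridis, I. and Van Aelst, S. (2019). Robust functional regression based on principal components. *Journal of Multivariate Analysis* 173, 393–415.

Larsen, K. G., Pabbaraju, C. and Shetty, A. (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899–1925.

Martellosio, F. (2022). Non-identifiability in network autoregressions. arXiv:2011.11084.

Martellosio, F. and Hillier, G. (2020). Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics* 219, 488–506.

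Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *Proceedings of STOC*, 828–841.

Mutis, M., Beyaztas, U. and Shang, H. L. (2026). Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach. arXiv:2605.00470.

Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* 46, 1211–1215.

Oum, S. and Seymour, P. (2006). Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B* 96, 514–528.

Rousseeuw, P. J. and van Zomeren, B. C. (1990). Unmasking multivariate outliers and leverage points. *Journal of the American Statistical Association* 85, 633–639.

Tho, Z. Y., Ding, D., Hui, F. K. C., Welsh, A. H. and Zou, T. (2023). On the robust estimation of spatial autoregressive models. *Econometrics and Statistics*, published online.

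Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
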